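# A Sharp Threshold for Certified Label Recovery in Binary Latent Class Models with Nonignorable Nonresponse

Claude

*Autonomous unpublished manuscript*

**Abstract.** Respondents often skip questions because of the answers they would have given. We study binary latent class models with a fixed number of classes, in which items are assigned by a known random design and independent subjects may omit assigned items by any rule. We construct a polynomial-time estimator that may leave subjects undecided. Its reported labels are simultaneously correct with probability at least $1-\alpha$, in finite samples, for all class profiles and omission rules. We then determine when this guarantee permits labeling all $n$ subjects in a regular population. There, omission probabilities are unknown continuous functions of the response, the item, and a latent subject type in a compact space. Response probabilities stay away from zero and one, each subject receives order $\log n$ items, and each item reaches a diverging number of subjects. All labels can be certified if a conflict graph on the types is uniquely colorable and a Chernoff information computed from zero-filled and one-filled responses exceeds $\log n$ by a fixed relative margin. Certification is impossible if the graph condition fails or the information is below $\log n$ by such a margin. Below the threshold, the estimator attains the optimal exponent for the number of undecided subjects. Unlike under missingness completely at random, unknown profiles can raise the first-order threshold or put it out of reach. This cost disappears when every class contains any fixed positive share of complete respondents.

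**Keywords:** Latent class analysis; Missing not at random; Partial identification; Spectral clustering; Exact recovery

## 1 Introduction

A blank in a test or questionnaire can mean that the item was never assigned, or that the subject saw it and gave no answer. The investigator controls the first kind of blank. The second can depend on the unseen answer, as when students skip problems they expect to fail. Such omissions can blur real classes, and they can make two styles of skipping look like two classes. We ask how much information is needed to recover every label when the analysis may assume nothing about why a subject omitted an item.

Latent class analysis (Goodman, 1974) usually treats missingness as ignorable (Rubin, 1976) or models it parametrically (Holman and Glas, 2005; Sportisse et al., 2021). Without a model, a response probability is identified only within an interval, and an instrument narrows it to an intersection of intervals (Manski, 1989, 1990). Ramoni and Sebastiani (2001) use worst-case completions in supervised classification. Kaido and Zhang (2019) extend the least favorable pairs of Huber and Strassen (1973) to repeated experiments with unrestricted selection. Ma et al. (2024) and Verchand et al. (2026) obtain parameter estimation rates when part of the sample is subject to arbitrary missingness.

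Chernoff information governs optimal clustering error in a range of mixtures (Dreveton et al., 2024). Lyu and Gu (2025) attain the minimax exponent for complete binary responses, and Even (2026) studies statistical and computational thresholds for Gaussian mixtures with missing entries. The closest work is Wang, Li and Xu (2026). Under missingness completely at random (MCAR), they locate exact recovery at observed Chernoff information $\log n$ and show that learning the profiles is free to first order. They note that nonresponse takes their own application outside that model. To our knowledge, no recovery threshold is known under unrestricted nonresponse.

In that setting different partitions can generate the same data. We therefore allow abstention and require the reported labels to be right under every omission rule. Dzemski and Okui (2018) and Marandon et al. (2022) study related guarantees for complete data. The difficulty is that no labels, profiles, or instruments are given, and the subjects in any subgroup found from the data may have selected themselves. We show that a large, spectrally homogeneous subgroup is nevertheless a valid instrument, because selecting subjects cannot bias many items at once.

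In regular populations the resulting boundary is $C_*^{\rm fill}=\log n$, together with unique colorability of a conflict graph. The information compares the intervals of a single subject type with the intersection of the intervals of a rival class. The optimal comparison fills omissions with zeros on some items, fills them with ones on others, and discards the remaining items. Below the boundary there is a statistically indistinguishable population on which every estimator fails. We also determine how many subjects must then remain undecided.

Section 2 defines the model, the information, and the estimator. Section 3 establishes validity (Theorem 1), a bound on abstention (Theorem 2), and the sharp threshold (Theorem 3). Section 4 treats informative cores of respondents, Section 5 works through two examples, and Section 6 discusses limitations. Appendices A–C contain the remaining proofs.

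## 2 Model, information, and estimator

### 2.1 Latent class model with unrestricted nonresponse

There are $n\ge4$ subjects, $J$ items, and a known fixed number $K\ge2$ of classes. Given labels $z_i\in[K]$, the responses and assignment indicators
$$X_{ij}\sim\operatorname{Ber}(\theta_{z_ij}),\qquad A_{ij}\sim\operatorname{Ber}(\pi_j)$$
are mutually independent. The design probabilities $\pi_j\in(0,1]$ are known, and $d=\sum_j\pi_j$. The record $W_{ij}$ is $\circ$ if $A_{ij}=0$. Otherwise it is either $X_{ij}$ or the omission symbol $*$.

Subject $i$ chooses the omitted set by any randomized function of the rows $(A_i,X_i)$, using private randomness. The function may differ between subjects and may depend on all parameters. The **unrestricted model** consists of all such rules, all label vectors, and all profiles in $[0,1]^J$.

An estimator reports labels on a set $D\subseteq[n]$ and leaves $N=n-|D|$ subjects undecided. The report is *correct* if it agrees with $\boldsymbol z$ on $D$ up to one permutation. An estimator is **valid at level $\alpha$** if it is correct with probability at least $1-\alpha$ throughout the unrestricted model.

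We evaluate $N$ on **regular populations**, which satisfy the following conditions. The spaces, the measure, and the functions in A1–A3 are fixed and unknown.

- **A1.** Subject types $u_i$ are i.i.d. from a measure $\mu$ with full support on a disjoint union $\mathcal U=\mathcal U_1\sqcup\dots\sqcup\mathcal U_K$ of nonempty compact metric spaces. The label is $z_i=z(u_i)$, where $z(u)=k$ on $\mathcal U_k$.
- **A2.** Items have descriptors $v_j$ in a compact metric space $\mathcal V$. The fraction of items in each nonempty open set has positive lower limit. Also $\theta_{kj}=\theta_k(v_j)$, with $\theta_k:\mathcal V\to[\epsilon_0,1-\epsilon_0]$ continuous and $\epsilon_0>0$.
- **A3.** Given the types, assignments, and responses, assigned cells are omitted independently, with probability $\omega_x(u_i,v_j)$ when $X_{ij}=x$. The functions $\omega_0,\omega_1:\mathcal U\times\mathcal V\to[0,1]$ are continuous.
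- **A4.** With $\pi=\max_j\pi_j$, we have $\min_j\pi_j\asymp\pi$, $J\pi\asymp\log n$, and $n\pi\to\infty$.

Omission may thus depend at once on the unseen response, the class, the item, and a latent propensity. Condition A4 allows $J$ to range from order $\log n$ to $o(n\log n)$.

### 2.2 Filled-data information

For type $u$ and item $v$, put $\theta=\theta_{z(u)}(v)$ and
$$p^-(u,v)=\theta\{1-\omega_1(u,v)\},\qquad p^+(u,v)=\theta+(1-\theta)\,\omega_0(u,v).$$
These are the success probabilities of an assigned item after filling omissions with zeros and with ones. They determine the product law $P_u$ of the record. Define
$$I(u,v)=[p^-(u,v),p^+(u,v)],\qquad I_\ell(v)=\bigcap_{u\in\mathcal U_\ell}I(u,v)=[p_\ell^-(v),p_\ell^+(v)].$$
Both intervals contain the response probability of the corresponding class.

Fix $u\in\mathcal U_k$ and $\ell\ne k$. Let $b_j$ be the projection of $\theta_{kj}$ onto $I_\ell(v_j)$, and let $a_j$ be the projection of $b_j$ onto $I(u,v_j)$. These are nearest points of the two intervals. Both lie between $\theta_{kj}$ and $\theta_{\ell j}$, and $\boldsymbol b=(b_j)$ depends on $u$ only through $k$.

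For $a,b\in(0,1)$ and $s\in[0,1]$, set
$$\lambda(\circ;a,b)=1,\quad\lambda(1;a,b)=\frac ab,\quad\lambda(0;a,b)=\frac{1-a}{1-b},\quad\lambda(*;a,b)=\min\Big\{\frac ab,\frac{1-a}{1-b}\Big\},$$
$$c_j(s;a,b)=1-\pi_j+\pi_j\{a^sb^{1-s}+(1-a)^s(1-b)^{1-s}\}.$$
An omission is scored as a zero when $a>b$ and as a one when $a<b$. Put
$$\Lambda_{u\ell}(\boldsymbol w)=\prod_j\lambda(w_j;a_j,b_j),\qquad\psi_{u\ell}(s)=-\sum_j\log c_j(s;a_j,b_j).$$

**Proposition 1 (compatible profiles and a least favorable rival).** Assume A1–A3.

(i) A subject with profile $\boldsymbol\vartheta\in\prod_jI(u,v_j)$ has an omission rule that produces $P_u$.

(ii) A subject with profile $\boldsymbol b$ has an omission rule that produces a product law $Q_{u\ell}$ with $dP_u=\Lambda_{u\ell}\,dQ_{u\ell}$. Moreover, $E_{P_u}\lambda(W_j;a_j,b_j)^{s-1}=c_j(s;a_j,b_j)$.

Part (i) is the sharpness of Manski's bounds, and part (ii) is a least favorable construction of Huber–Strassen type. Appendix A gives the rules explicitly.

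The **filled-data information** and the abstention exponents are
$$C_*^{\rm fill}=\min_{u}\min_{\ell\ne z(u)}\max_{0\le s\le1}\psi_{u\ell}(s),\qquad\kappa_{u\ell}=\min_{0<s\le1}\frac{1-\psi_{u\ell}(s)/\log n}{s}.\tag{1}$$
Write $\kappa(u)=\max_{\ell\ne z(u)}\kappa_{u\ell}$ and $\kappa_*=\max_u\kappa(u)\le1$. The second formula is a rescaled form of the testing exponent of Hoeffding (1965). With no omissions, $C_*^{\rm fill}$ equals the information $C_*^{\rm obs}$ of Wang, Li and Xu (2026).

*The conflict graph.* Two types **conflict** if $I(u,v)\cap I(u',v)=\varnothing$ for some $v$. A coloring $\mathcal U\to[K]$ is *proper* if conflicting types receive different colors. The true labeling $z(\cdot)$ is proper. The global condition for recovery is

> **(U)** Every proper coloring is a permutation of $z(\cdot)$.

For $K=2$ this says that the graph is connected. A similar graph describes noiseless completion of a matrix with few distinct rows (Ganian et al., 2018).

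### 2.3 Spectral groups and their intervals

Split the subjects into fixed folds $F_1,F_2$ of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Let $Y_i\in\{0,1\}^{2J}$ collect the two filled records
$$Y_{ij}^-=\mathbf 1\{W_{ij}=1\},\qquad Y_{ij}^+=\mathbf 1\{W_{ij}\in\{1,*\}\}.$$
For a nonempty set $G$ of subjects, let $\bar Y_G$ be the mean row. Let $\xi_G$ be the operator norm of the matrix with rows $Y_i-\bar Y_G$, $i\in G$.

Starting from $F_f$, split each group into the positive and nonpositive entries of a leading left singular vector of this matrix. A group with $\xi_G=0$ passes to the next level unchanged. This is the divisive partitioning of Boley (1998). Stop at depth $\lfloor\frac12\log_2\log n\rfloor$, and let $\mathcal G_f$ contain the groups from all levels, so that $|\mathcal G_f|\le2\sqrt{\log n}$.

Each group has intervals $\hat I_{Gj}=[\hat p^-_{Gj},\hat p^+_{Gj}]$, where $\hat p^\pm_{Gj}=\bar Y^\pm_{Gj}/\pi_j$, and an allowance
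$$\Delta_G=\xi_G\sqrt{\frac{2JK}{|G|}}+\frac{K\beta}{|G|},\qquad\beta=\sqrt{2nd\,y_\alpha}+y_\alpha,\qquad y_\alpha=(n+J)\log2+\log\frac4\alpha .$$
Two groups in $\mathcal G_1\cup\mathcal G_2$ *conflict empirically* if
$$\sum_j\pi_j\operatorname{dist}(\hat I_{Gj},\hat I_{G'j})>\Delta_G+\Delta_{G'}.\tag{2}$$

### 2.4 Likelihood exclusion and the reported labels

A *test* from fold $f$ consists of a group $G\in\mathcal G_f$, a nonempty family $B\subseteq\mathcal G_f$, an integer $2\le t\le\lceil\log n\rceil$, and an order $s\in\{1/t,2/t,\dots,1\}$. Each fold has at most $T=16^{\sqrt{\log n}}\lceil\log n\rceil^2=n^{o(1)}$ tests.

Put $\hat p^-_{Bj}=\max_{G'\in B}\hat p^-_{G'j}$ and $\hat p^+_{Bj}=\min_{G'\in B}\hat p^+_{G'j}$. Take the first applicable case in
$$(\hat a_j,\hat b_j)=\begin{cases}(\hat p^-_{Gj},\hat p^+_{Bj})&\text{if }\hat p^-_{Gj}>\hat p^+_{Bj},\\ (\hat p^+_{Gj},\hat p^-_{Bj})&\text{if }\hat p^+_{Gj}<\hat p^-_{Bj}.\end{cases}$$
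If neither applies, or the pair lies outside $[1/t,1-1/t]^2$, discard the item by using $(1/2,1/2)$. The score of a subject $i\notin F_f$ is
$$L_i=\sum_j\big\{s\log\lambda(W_{ij};\hat a_j,\hat b_j)-\log c_j(s;\hat a_j,\hat b_j)\big\}-t^2\sum_{G'\in B}\Delta_{G'}.\tag{3}$$
The subject is *excluded from $B$* if some test with family $B$ has $L_i\ge\log(2nT/\alpha)$.

**Algorithm 1 (spectral grouping with cross-fitted exclusion).**

1. Build $\mathcal G_1$, $\mathcal G_2$, and the empirical conflict graph (2).
2. For each proper $K$-coloring $\chi$ of this graph, let $\mathcal L_i(\chi)$ contain the labels $\ell$ such that $i$ is excluded from no family $B\subseteq\chi^{-1}(\ell)$.
3. Set $\hat{\mathcal Z}=\bigcup_\chi\prod_i\mathcal L_i(\chi)$. If this set is empty, report nothing.
4. Put two subjects in one block if they share a label in every member of $\hat{\mathcal Z}$. Call two blocks separated if their labels differ in every member.
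5. Report a family of pairwise separated blocks of largest total size, giving each block its own label.

There are $n^{o(1)}$ colorings and tests. Both relations in Step 4 can be read from the lists, and a family in Step 5 has at most $K$ blocks. For fixed $K$ the algorithm therefore takes polynomial time in exact arithmetic.

## 3 Recovery theory

Constants in asymptotic statements may depend on the regular population. In those statements Algorithm 1 uses any level with $\alpha\to0$ and $\log(1/\alpha)=o(\log n)$. The converses also cover estimators designed with full knowledge of the population, provided that they are valid.

### 3.1 Validity and the number of undecided subjects

Let $\chi^*(G)$ be the most frequent true label in $G$, with ties broken by the smallest label.

**Lemma 1 (self-selected groups give valid intervals).** In the unrestricted model, each fold has an event $\mathcal A_f$, determined by its own rows and of probability at least $1-\alpha/4$, on which
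$$\sum_j\pi_j\operatorname{dist}(\theta_{\chi^*(G)j},\hat I_{Gj})\le\Delta_G\quad\text{for every nonempty }G\subseteq F_f.$$

**Theorem 1 (finite-sample validity).** Throughout the unrestricted model, $P\{\boldsymbol z\in\hat{\mathcal Z}\}\ge1-\alpha$. Consequently Algorithm 1 is valid at level $\alpha$.

Neither result uses A1–A4, class balance, or separation. Both are proved in Appendix B.1. In a regular population, the groups also approximate every type.

**Lemma 2 (the tree finds each type).** Assume A1–A4, and fix $u\in\mathcal U$, $\eta>0$, and $f$. With probability tending to one, some $G\in\mathcal G_f$ satisfies
$$\Delta_G+\sum_j\sum_\pm\pi_j\,|\hat p^\pm_{Gj}-p^\pm(u,v_j)|\le\eta d .$$

Call a closed set $\mathcal U^\circ\subseteq\mathcal U$ that meets every class a **core** if it has two properties. First, every proper coloring of $\mathcal U$ agrees on $\mathcal U^\circ$ with a permutation of $z(\cdot)$. Second, $I_\ell(v)=\bigcap_{u\in\mathcal U^\circ\cap\,\mathcal U_\ell}I(u,v)$ for all $\ell$ and $v$. Under (U), the whole space is a core.

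**Theorem 2 (abstention bound).** Assume A1–A4 and that a core exists. Fix $\epsilon>0$ and put $\bar N=\int\min\{n,n^{\kappa(u)+\epsilon}\}\,\mu(du)$. With probability tending to one, Algorithm 1 is correct and
$$N\le\bar N+\sqrt{\bar N\log n}.$$

Appendices B.2 and B.3 prove Lemma 2 and Theorem 2.

### 3.2 The sharp threshold for certified recovery

**Theorem 3 (optimal abstention and the sharp threshold).** Assume A1–A4 and fix $\epsilon>0$.

(a) If (U) holds, then with probability tending to one Algorithm 1 is correct and $N\le n^{\kappa_*+\epsilon}$.

(b) If $\liminf\kappa_*>0$, every estimator valid at level $\alpha$ satisfies
$$P\{N\le n^{\kappa_*-\epsilon}\}\le\alpha+o(1).$$
Moreover, there is a second population, with i.i.d. labels, the same class weights, and unrestricted omission rules, whose data law is within total variation $o(1)$ of the first. On it every estimator, valid or not, recovers all labels with probability $o(1)$.

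(c) If (U) fails, every estimator valid at level $\alpha$ satisfies
$$P\{\text{correct and }N\le n^{1-\epsilon}\}\le\alpha+o(1).$$

The converse lets a few members of one class imitate the atypical records of another. There are too few of them to change the data distribution appreciably, but enough to make those labels unknowable. Appendix B.4 proves the following form of this argument.

**Lemma 3 (undetectable imitation).** Assume A1–A4. Let $k\ne\ell$ and $\rho\ge1$, and let $\mathcal E$ be a Borel set of pairs $(u,\boldsymbol w)$ with $u\in\mathcal U_k$ and $\Lambda_{u\ell}(\boldsymbol w)\le\rho$. All of these may vary with $n$. Put $m=P\{(u_1,W_1)\in\mathcal E\}$ and suppose $nm/\rho\to\infty$. For each fixed $\eta>0$, an estimator valid at level $\alpha$ decides more than $\eta nm$ of the subjects with $(u_i,W_i)\in\mathcal E$ with probability at most $\alpha+o(1)$. A second population as in Theorem 3(b) also exists.

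**Proof of Theorem 3.** For (a), apply Theorem 2 with $\epsilon/2$, so that $\bar N\le n^{\kappa_*+\epsilon/2}$. If $\bar N\le1/(4\log n)$, its bound is below one and $N=0$. Otherwise the bound is at most $3\bar N\log n$.

For (b), fix a small $\delta>0$ and write
$$\phi=\psi_{u\ell}/\log n,\qquad\kappa^\delta_{u\ell}=\min_{0<s\le1}\{1-\delta-\phi(s)\}/s.$$
At a minimizer $s$ we have $-\phi'(s)\le\kappa^\delta_{u\ell}$, with equality if $s<1$. Under the tilted law $\Lambda_{u\ell}^se^{\psi_{u\ell}(s)}Q_{u\ell}$, the variable $\log\Lambda_{u\ell}$ has mean $-\phi'(s)\log n$. Its variance is $-\phi''(s)\log n=O(\log n)$ by Appendix A.2. It therefore lies within $O(\sqrt{\log n})$ of its mean with probability at least $1/2$. On that event, the density of $P_u$ with respect to the tilted law is
$$\Lambda_{u\ell}^{1-s}e^{-\psi_{u\ell}(s)}=n^{(1-s)\kappa^\delta_{u\ell}-\phi(s)+o(1)}=n^{\kappa^\delta_{u\ell}-1+\delta+o(1)}.$$
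Hence, uniformly in $u$,
$$P_u\{\Lambda_{u\ell}\le n^{\kappa^\delta_{u\ell}+\delta/4}\}\ge n^{\kappa^\delta_{u\ell}-1+\delta-o(1)}.\tag{4}$$

Let $(u_*,\ell)$ attain $\kappa_*$, and put $x=\kappa^\delta_{u_*\ell}$. By Appendix A.2, a small enough $\delta$ gives $x\ge\max\{0,\kappa_*-\epsilon\}$ for large $n$. Also $|\kappa^\delta_{u\ell}-x|\le\delta/4$ on a ball of fixed radius around $u_*$ within its class. Compactness and full support bound the measure of this ball below.

Take $\rho=n^{x+\delta/2}$, and let $\mathcal E$ contain the pairs with $u$ in the ball and $\Lambda_{u\ell}\le\rho$. By (4), $nm\ge n^{x+3\delta/4-o(1)}$, so Lemma 3 applies. At least $nm/2$ subjects fall in $\mathcal E$ with probability tending to one. Taking $\eta=1/4$ gives $N\ge nm/4>n^{\kappa_*-\epsilon}$ outside probability $\alpha+o(1)$.

For (c), let $\chi$ be a proper coloring that is not a permutation of $z(\cdot)$. Conflict is an open relation, so the closures $S_1,\dots,S_K$ of its color classes contain no conflicting pair. Thus $\chi'(u)=\min\{r:u\in S_r\}$ is a proper Borel coloring.

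Suppose first that $\chi'$ equals no permutation of $z(\cdot)$ almost everywhere. For each item, the intervals of the types in $S_r$ meet pairwise and therefore have a common point. Use these points as the profile of class $r$. Proposition 1(i) gives a population with labels $\chi'(u_i)$ and the original law of $(u_i,W_i)$. For some $c>0$, with probability tending to one, the two label vectors differ in more than $cn$ places under every permutation. A report with $N\le cn$ cannot then be correct for both. Validity for the new population proves (c) in this case.

Otherwise $\chi'=\sigma\circ z$ almost everywhere for a permutation $\sigma$. Full support gives $\mathcal U_\ell\subseteq S_{\sigma(\ell)}$ for all $\ell$. Since $\chi\ne\sigma\circ z$, some $u$ has $\chi(u)=\sigma(\ell)$ with $\ell\ne z(u)$. This type conflicts with no member of $\mathcal U_\ell$, so $I(u,v)$ meets $I_\ell(v)$ for every $v$. Then $\psi_{u\ell}\equiv0$ and $\kappa_*=1$, and (b) applies. ∎

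**Corollary 1 (threshold for certifying every label).** Assume A1–A4 and fix $\delta>0$. Algorithm 1 satisfies
$$\text{(U) and }C_*^{\rm fill}\ge(1+\delta)\log n\quad\Longrightarrow\quad P\{\text{correct and }N=0\}\to1 .$$
If (U) fails or $C_*^{\rm fill}\le(1-\delta)\log n$, this probability is at most $\alpha+o(1)$ for every estimator valid at level $\alpha$.

## 4 Informative-core extensions

### 4.1 The fraction of labels that can be certified

Exact recovery is impossible if some types omit almost everything. A core still identifies the classes, and the question becomes how many subjects can be placed in them. Define
$$\operatorname{KL}(u)=\min_{\ell\ne z(u)}\sum_j\pi_j\Big\{a_j\log\frac{a_j}{b_j}+(1-a_j)\log\frac{1-a_j}{1-b_j}\Big\}=\min_{\ell\ne z(u)}\{-\psi_{u\ell}'(1)\}.$$

**Corollary 2 (optimal undecided fraction).** Assume A1–A4 and that a core exists, and fix $\delta\in(0,1)$. Algorithm 1 has
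$$N/n\le\mu\{\operatorname{KL}(u)\le(1+\delta)\log n\}+o_P(1).$$
Every estimator valid at a level tending to zero has
$$N/n\ge\mu\{\operatorname{KL}(u)\le(1-\delta)\log n\}-o_P(1).$$

### 4.2 Complete respondents and the oracle threshold

Consider an oracle that knows the population. It need only be valid for the true profiles, though still for all labels and omission rules. Define $C_*^{\rm or}$ by replacing $I_\ell(v)$ with $\{\theta_\ell(v)\}$ in Section 2.2. Call a type *complete* if its omission probabilities vanish on all items.

**Corollary 3 (when learning the profiles is free).** Assume A1–A4.

(i) At fixed relative margins, the oracle's threshold for certifying every label is $C_*^{\rm or}=\log n$.

(ii) Suppose the functions $\theta_k$ are distinct and every class has a complete type. Then a core exists, $C_*^{\rm fill}=C_*^{\rm or}$, and Algorithm 1 attains the oracle threshold.

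A complete type need only belong to the support of $\mu$. For example, let omission be logistic in a normally distributed response propensity, with an intercept that depends on the unseen response and continuously on the item. Compactifying the propensity to $[-\infty,\infty]$ gives every class a complete type. If the profiles are distinct, Corollary 2 then holds with the oracle's intervals.

## 5 Worked examples

Take $K=2$, $J\asymp n$, and equal design probabilities. On each item the two response probabilities are $0.8$ and $0.2$. Every assigned item is omitted independently with probability $q$, so the truth is MCAR.

Since $\pi\to0$, a pair $(a,b)$ carries information $d\{g(a,b)+o(1)\}$, where
$$g(a,b)=\max_s\{1-a^sb^{1-s}-(1-a)^s(1-b)^{1-s}\}.$$
An analyst who assumes MCAR obtains $(1-q)\,g(0.8,0.2)$ per assigned item, by Theorem 3 of Wang, Li and Xu (2026). The oracle obtains $g(0.8-0.8q,\,0.2)$ for $q<3/4$. With unknown profiles the value is $g(0.8-0.8q,\,0.2+0.8q)$ for $q<3/8$, and zero thereafter.

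**Table 1.** Critical value of $d/\log n$, evaluated from these formulas.

| $q$ | MCAR assumed | Any omission rule, known profiles | Any omission rule, unknown profiles |
|---|---|---|---|
| 0 | 5 | 5 | 5 |
| 0.2 | 6.25 | 9.5 | 25 |
| 0.4 | 8.3 | 22.1 | no finite value |

Adding any fixed positive share of complete respondents to both classes replaces the last column by the known-profile column.

Condition (U) is a separate requirement. Divide the items into two halves, and give each class two types, each of which answers only one half. Then $I_\ell(v)$ is a point and $C_*^{\rm fill}$ is half the information without omissions, so it can be any multiple of $\log n$. The conflict graph, however, consists of two disjoint edges, and Theorem 3(c) rules out certification of all labels.

## 6 Discussion

Zero filling loses information when missingness is known to be MCAR. Without that knowledge, filling each omission against the claim being tested is optimal to first order. The role of profile estimation also changes. Its cost comes from the width of the intersections $I_\ell(v)$, which does not shrink as more subjects of the same types are sampled. A small share of cooperative subjects can therefore move a threshold that a larger sample cannot.

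Theorem 1 requires a known independent assignment design, conditionally independent responses, independent subjects, and records that distinguish omitted from unassigned items. The optimality results also require A1–A4, which exclude vanishing response probabilities and bounded item exposure. These results are asymptotic. The allowances in Algorithm 1 are conservative, and it may decide few subjects at moderate sample sizes.

## Appendix A. Information identities

### A.1 Proof of Proposition 1

Under $P_u$, an assigned item gives $1,*,0$ with probabilities $p^-,\ p^+-p^-,\ 1-p^+$. All rules below act independently across items.

For (i), omit a one with probability $(\vartheta-p^-)/\vartheta$ and a zero with probability $(p^+-\vartheta)/(1-\vartheta)$, where $0/0=0$.

For (ii), use (i) if $a=b$. If $a>b$, then $a=p^-$. Report every one, and omit a zero with probability $(p^+-p^-)/(1-p^-)$. The density of $P_u$ is then $a/b$ at $1$, and $(1-a)/(1-b)$ at $0$ and $*$. If $a<b$, then $a=p^+$. Report every zero, and omit a one with probability $(p^+-p^-)/p^+$. The density is $a/b$ at $1$ and $*$, and $(1-a)/(1-b)$ at $0$.

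In both cases an assigned item has density $a/b$ with $P_u$-probability $a$. This gives the moment identity. ∎

### A.2 Regularity of the exponents

For $a,b\in[\epsilon_0,1-\epsilon_0]$, the derivatives of $\log c_j$ up to order two are $O(\pi_j)$. By A4, the functions $\phi=\psi_{u\ell}/\log n$ satisfy $|\phi'|,|\phi''|\le C_0$, and $\phi(0)=\phi(1)=0$. Projection onto an interval is Lipschitz in its endpoints. Thus $\phi(s)$ is continuous in $u$, uniformly in $n$ and $s$.

For $0\le\delta\le1/2$, the ratio $\{1-\delta-\phi(s)\}/s$ is at least $1/(2s)-C_0$, and it is at most one at $s=1$. Its minimizers therefore lie in $[s_0,1]$, where $s_0=1/(2C_0+2)$. On that interval the ratio is uniformly Lipschitz in $s$. It follows that $\kappa^\delta_{u\ell}\ge\kappa_{u\ell}-\delta/s_0$, and that $\kappa^\delta_{u\ell}$ is continuous in $u$, uniformly in $n$.

## Appendix B. Proofs of the recovery theorems

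### B.1 Proofs of Lemma 1 and Theorem 1

*Group intervals.* Put $V_{ij}=A_{ij}X_{ij}$, so that $Y^-_{ij}\le V_{ij}\le Y^+_{ij}$. Fix $S\subseteq F_f$ and a sign for each item. The signed sum of $V_{ij}-EV_{ij}$ over $i\in S$ and all $j$ has independent terms bounded by one, and variance at most $nd$. By Bernstein's inequality it exceeds $\beta$ with probability at most $e^{-y_\alpha}$. A union bound over at most $2^{n+J}$ choices shows that
$$\mathcal A_f=\Big\{\max_{S\subseteq F_f}\sum_j\Big|\sum_{i\in S}(V_{ij}-\pi_j\theta_{z_ij})\Big|\le\beta\Big\}$$
has probability at least $1-\alpha/4$.

For every nonempty $S\subseteq G$, the definition of $\xi_G$ gives
$$\|\bar Y_S-\bar Y_G\|_2\le\xi_G/\sqrt{|S|}.\tag{5}$$
This is the spectral certificate of resilience used by Steinhardt et al. (2018). Let $k=\chi^*(G)$ and $S=\{i\in G:z_i=k\}$, so that $|S|\ge|G|/K$. Since $\bar Y^-_{Sj}\le\bar V_{Sj}\le\bar Y^+_{Sj}$,
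$$\pi_j\operatorname{dist}(\theta_{kj},\hat I_{Gj})\le|\bar V_{Sj}-\pi_j\theta_{kj}|+\sum_\pm|\bar Y^\pm_{Sj}-\bar Y^\pm_{Gj}|.$$
On $\mathcal A_f$, the sum over $j$ is at most $\beta/|S|+\xi_G\sqrt{2J/|S|}\le\Delta_G$. This proves Lemma 1. By the triangle inequality, $\chi^*$ properly colors the empirical graph on $\mathcal A_1\cap\mathcal A_2$.

*Held-out scores.* Condition on the rows of fold $f$, on $\mathcal A_f$. Take $i\notin F_f$ with $z_i=\ell$, and a test with $\chi^*=\ell$ throughout $B$. Abbreviate its item factors by $\hat\lambda_j$ and $\hat c_j$.

Replacing an omission by the unseen response cannot decrease $\hat\lambda_j$. After this replacement the cells are independent, whatever the omission rule, and $\hat\lambda_j^s$ has mean
$$\hat c_j+\pi_j(\theta_{\ell j}-\hat b_j)\{\hat\lambda_j(1)^s-\hat\lambda_j(0)^s\}.\tag{6}$$
The difference in braces has magnitude at most $t$. It is positive only if $\hat b_j=\hat p^+_{Bj}$, and negative only if $\hat b_j=\hat p^-_{Bj}$. The second term in (6) is therefore at most
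$$t\pi_j\sum_{G'\in B}\operatorname{dist}(\theta_{\ell j},\hat I_{G'j}).$$
Also $\hat c_j\ge1/t$. Using $1+x\le e^x$ and Lemma 1 in (3), we obtain $Ee^{L_i}\le1$.

Apply Markov's inequality and sum over subjects and tests. With probability at least $1-\alpha/2-\alpha/2$, both events $\mathcal A_f$ hold and $z_i\in\mathcal L_i(\chi^*)$ for all $i$. Then $\boldsymbol z\in\hat{\mathcal Z}$, and Steps 4 and 5 give a correct report. ∎

### B.2 Proof of Lemma 2

Let $M(u)=(\pi_jp^\pm(u,v_j))_{j,\pm}$. Its norm is at most $R=\pi\sqrt{2J}$, and $R\sqrt{2J}\asymp d$.

We use the following consequence of Bandeira and van Handel (2016, Corollary 3.12 and Remark 3.13). An $n\times J$ matrix with independent centered entries, bounded by one and of variance at most $\pi$, has norm at most $C\{\sqrt{n\pi}+\sqrt{J\pi}+\sqrt{\log(n+J)}\}$ with probability at least $1-1/(n+J)$. Apply this to $Y^-$ and $Y^+$ given the types. By A4, with probability tending to one the matrix with rows $Y_i-M(u_i)$ has norm at most some deterministic $\nu=o(R\sqrt n)$.

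Fix $\zeta>0$, and let $S$ contain the subjects of $F_f$ with $\|M(u_i)-M(u)\|_2\le\zeta R$. By continuity and full support, $|S|\ge cn$ with probability tending to one, for some $c>0$. Work on these two events, and fix an integer $H\ge\{16/(c\zeta^2)\}^2$. The tree has depth at least $H$ for large $n$.

We use an energy increment, as in Frieze and Kannan (1999). Let $\Phi_r=\sum_G|G|\,\|\bar Y_G\|_2^2$, summed over the groups at level $r$. For $r\le H$ and large $n$,
$$\Phi_r\le2nR^2+2^{r+1}\nu^2\le3nR^2.$$
Some level $r<H$ thus has $\Phi_{r+1}-\Phi_r\le3nR^2/H$.

For a group at that level with $\xi_G>0$, let $y$ be the vector of projections of its centered rows onto the right singular vector used in the split. Then $\|y\|_2=\xi_G$ and $\sum_iy_i=0$. Separating means from noise writes $y=y'+y''$, with $\|y'\|_\infty\le2R$ and $\|y''\|_2\le\nu$. Hence $\xi_G^2\le2R\|y\|_1+\xi_G\nu$, which gives
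$$\xi_G^2\le4R\|y\|_1+\nu^2.$$
Splitting $G$ into $G_+$ and $G_-$ increases the energy by
$$\sum_\pm|G_\pm|\,\|\bar Y_{G_\pm}-\bar Y_G\|_2^2\ge\sum_\pm\frac{(\|y\|_1/2)^2}{|G_\pm|}\ge\frac{\|y\|_1^2}{|G|}.$$
Summing over the level and using Cauchy–Schwarz yields
$$\sum_G\xi_G^2\le4R\sqrt{n(\Phi_{r+1}-\Phi_r)}+2^H\nu^2\le8nR^2/\sqrt H.$$

The groups at this level with $|G\cap S|\ge cn2^{-H-1}$ contain at least $cn/2$ members of $S$. One of them therefore has
$$\xi_G^2/|G\cap S|\le16R^2/(c\sqrt H)\le\zeta^2R^2.$$
For this group, (5) and the noise bound give
$$\|\bar Y_G-M(u)\|_2\le(\xi_G+\nu)/\sqrt{|G\cap S|}+\zeta R\le3\zeta R.$$
The corresponding $\ell_1$ distance is at most $C\zeta d$. Finally, A4 gives $y_\alpha/n=o(d)$ and hence $\beta/n=o(d)$, so $\Delta_G\le C\zeta d+o(d)$. The constant $C$ does not depend on $\zeta$, which can be taken small. ∎

### B.3 Proof of Theorem 2

By Appendix A.2, we can fix an integer $t\ge2/\epsilon_0$ such that, for all $n,u,\ell$, some $s\in\{1/t,\dots,1\}$ satisfies
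$$\{1-\psi_{u\ell}(s)/\log n\}/s\le\kappa_{u\ell}+\epsilon/2.\tag{7}$$
We then take $\eta>0$ small in terms of $t$ and $\epsilon$.

*A finite set of types.* Choose a finite set $\mathcal N$ such that each type has a representative in $\mathcal N$, from the same class, whose endpoints $p^\pm$ are uniformly within $\eta$ of its own. Require each core type to have such a representative in $\mathcal N^\circ=\mathcal N\cap\mathcal U^\circ$.

There is a finite $\mathcal N'\supseteq\mathcal N$ all of whose proper colorings agree on $\mathcal N^\circ$ with a permutation of $z(\cdot)$. Otherwise the sets of colorings that are proper on $\mathcal N'$ and violate this conclusion would be closed subsets of the compact space $[K]^{\mathcal U}$ with the finite intersection property. A common member would contradict the definition of a core. This is the compactness argument of de Bruijn and Erdős (1951).

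By A2 and continuity, there is $c'>0$ such that every conflicting pair in $\mathcal N'$ has, for large $n$,
$$\sum_j\pi_j\operatorname{dist}\{I(u,v_j),I(u',v_j)\}\ge c'd.$$
Apply Lemma 2 to each $u\in\mathcal N'$, with accuracy $\min\{\eta/|\mathcal N'|,c'/3\}$. This selects groups $G_f(u)$ on an event $\mathcal B_f$ that is determined by fold $f$ and has probability tending to one. On $\mathcal B_1\cap\mathcal B_2$, the groups of conflicting types satisfy (2), both within and across folds.

*Alignment of the folds.* Let $\chi$ properly color the empirical graph. For any choice of a fold $f(u)$ for each $u\in\mathcal N'$, the map $u\mapsto\chi(G_{f(u)}(u))$ properly colors $\mathcal N'$. On $\mathcal N^\circ$ it equals $\sigma\circ z$ for a permutation $\sigma$. Changing one choice alters at most one value of $\sigma$, and hence alters none. A single permutation $\sigma_\chi$ therefore serves both folds.

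Put $B_{f\ell}=\{G_f(u):u\in\mathcal N^\circ\cap\mathcal U_\ell\}$. Call $i\notin F_f$ *resolved* if it is excluded from $B_{f\ell}$ for every $\ell\ne z_i$. A resolved subject has $\mathcal L_i(\chi)\subseteq\{\sigma_\chi(z_i)\}$ for all $\chi$. When $\hat{\mathcal Z}\ne\varnothing$, the resolved members of each class thus lie in one block, and these blocks are pairwise separated. By Step 5, $N$ is at most the number of unresolved subjects.

*Probability of exclusion.* Condition on fold $f$, on $\mathcal B_f$. For a held-out subject of type $u$ and a label $\ell\ne z(u)$, use the test with $B=B_{f\ell}$, with $s$ from (7), and with $G=G_f(u')$ for the representative $u'$ of $u$. Define
$$e_j=\sum_\pm\big\{|\hat p^\pm_{Gj}-p^\pm(u,v_j)|+|\hat p^\pm_{Bj}-p^\pm_\ell(v_j)|\big\}.$$
The second core property and the choice of groups give
$$\sum_j\pi_je_j\le6\eta d,\qquad\sum_{G'\in B}\Delta_{G'}\le\eta d.$$

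Let $\lambda_j$ and $c_j$ denote the factors at $(a_j,b_j)$. We claim that
$$\max_w|\hat\lambda_j(w)-\lambda_j(w)|\le C_te_j,\qquad|\hat c_j-c_j|\le C_t\pi_je_j.\tag{8}$$
If $e_j>\epsilon_0/2$, this follows because all ratios lie in $[1/t,t]$. Suppose $e_j\le\epsilon_0/2$. If $|a_j-b_j|>e_j$, the test selects the correct pair of endpoints and retains the item. Then $|\hat a_j-a_j|+|\hat b_j-b_j|\le e_j$, which gives (8). If instead $|a_j-b_j|\le e_j$, then $|\hat a_j-\hat b_j|\le2e_j$. Both sets of ratios are then within $2te_j$ of one, and (8) follows again.

Both ratios equal one at $\circ$. Proposition 1(ii) and (8) therefore give $E_{P_u}\hat\lambda_j^{s-1}\le c_je^{C_t\pi_je_j}$, and the same bound holds for $\hat c_j$. With $r=(1-s)/s\le t$, Markov's inequality yields
$$P_u\{L_i<\log(2nT/\alpha)\}\le(2nT/\alpha)^r\,e^{rt^2\eta d}\prod_j\hat c_j^{\,r}\,E_{P_u}\hat\lambda_j^{s-1}\le n^{r+C_t\eta+o(1)}e^{-\psi_{u\ell}(s)/s}.$$
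Use (7), sum over $\ell$, and take $\eta$ small. For large $n$, the subject is unresolved with probability at most $n^{\kappa(u)-1+\epsilon}$, uniformly in $u$.

Given fold $f$, the number of unresolved subjects in the other fold is thus binomial, with success probability at most $\bar N/n$. By Chebyshev's inequality it exceeds its mean by more than $\frac12\sqrt{\bar N\log n}$ with probability at most $4/\log n$. Adding the two folds and applying Theorem 1 completes the proof. ∎

### B.4 Proof of Lemma 3

Write $\mu_k=\mu(\mathcal U_k)$, $h=nm/\rho$, and $\gamma=h^{1/3}/(nm)$. Then
$$\gamma\rho=h^{-2/3}\to0,\qquad n\gamma^2\rho m=h^{-1/3}\to0,\qquad\gamma nm\to\infty.$$

In the second population, keep the class weights and all classes other than $\ell$ unchanged. Give class $\ell$ the profile $\boldsymbol b$ associated with $(k,\ell)$. After seeing its assignments and responses, a member of class $\ell$ acts as follows.

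1. Draw $u\sim\mu(\cdot\mid\mathcal U_k)$, and form a candidate record $\boldsymbol w$ by Proposition 1(ii).
2. Keep $(u,\boldsymbol w)$ with probability $\gamma(\mu_k/\mu_\ell)\Lambda_{u\ell}(\boldsymbol w)\mathbf 1_{\mathcal E}(u,\boldsymbol w)$, which is at most $C\gamma\rho<1$ for large $n$.
3. Otherwise draw a new $u\sim\mu(\cdot\mid\mathcal U_\ell)$, and form the record from the same responses by Proposition 1(i). This is possible because $b_j\in I_\ell(v_j)$.

Given its labels, this population belongs to the unrestricted model.

Let $P$ and $P'$ be the laws of one pair $(u,W)$ in the two populations. Step 2 contributes exactly $\gamma\mathbf 1_{\mathcal E}P$. If Step 3 were always used, it would reproduce $P$ on $\mathcal U_\ell$. Given the assignments and responses, it is bypassed with probability at most $C\gamma\rho$, independently of its own randomness. Hence
$$P'=P+\gamma\mathbf 1_{\mathcal E}P-\Gamma,$$
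where $\Gamma$ is supported on types in $\mathcal U_\ell$, has mass $\gamma m$, and satisfies $0\le\Gamma\le C\gamma\rho P$. The chi-square divergence of $P'$ from $P$ is at most $\gamma^2m+C\gamma^2\rho m=o(1/n)$. The $n$-fold products are therefore within total variation $o(1)$.

In the second population, condition on all pairs $(u_i,W_i)$ and on the estimator's randomness. The subjects in $\mathcal E$ independently have label $\ell$ with probability $\gamma/(1+\gamma)$, and label $k$ otherwise. A report that decides more than $\eta nm$ of them is correct with conditional probability at most
$$K!\,(1+\gamma)^{-\eta nm}\to0.$$
A valid estimator can make such a report with probability at most $\alpha+o(1)$. The total variation bound transfers this to the first population.

Finally, more than $nm/2$ subjects fall in $\mathcal E$ with probability tending to one. The same display then shows that every complete labeling fails in the second population with probability tending to one. ∎

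## Appendix C. Proofs of the recovery corollaries

### C.1 Proof of Corollary 1

By (1), $C_*^{\rm fill}\ge(1+\delta)\log n$ implies $\kappa_*\le-\delta$, and $C_*^{\rm fill}\le(1-\delta)\log n$ implies $\kappa_*\ge\delta$. Apply Theorem 3 with $\epsilon=\delta/2$. ∎

### C.2 Proof of Corollary 2

If $-\phi'(1)\ge1+\delta$, Appendix A.2 gives $\phi(1-x)\ge(1+\delta)x-C_0x^2/2$. A small fixed $x$ then gives $\kappa_{u\ell}\le1-c_\delta$ for some $c_\delta>0$. Theorem 2 with $\epsilon=c_\delta/2$ proves the upper bound.

For the lower bound, let $O_{k\ell}=\{u\in\mathcal U_k:-\psi'_{u\ell}(1)\le(1-\delta)\log n\}$. Take $\rho=n^{1-\delta/2}$, and let $\mathcal E$ contain the pairs with $u\in O_{k\ell}$ and $\Lambda_{u\ell}\le\rho$. Under $P_u$, the variable $\log\Lambda_{u\ell}$ has mean $-\psi'_{u\ell}(1)$ and variance $O(\log n)$. Thus $m=\mu(O_{k\ell})-o(1)$.

Along subsequences on which $\mu(O_{k\ell})$ stays away from zero, Lemma 3 shows that only $o_P(n)$ subjects with types in $O_{k\ell}$ are decided. The same is immediate along subsequences with $\mu(O_{k\ell})\to0$. A union over $(k,\ell)$ finishes the proof. ∎

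### C.3 Proof of Corollary 3

With $\boldsymbol b=\boldsymbol\theta_\ell$, Proposition 1 and Appendix A.2 remain true, and the construction in Appendix B.4 changes no profile. The proof of Theorem 3(b) therefore gives the oracle converse.

For achievability, the oracle excludes label $\ell$ when
$$s\log\Lambda_{u'\ell}(W_i)+\psi_{u'\ell}(s)\ge\log(2nT/\alpha)$$
for some $u'\in\mathcal N\setminus\mathcal U_\ell$ and some $s$ in the grid of Appendix B.3. It decides the subjects with one remaining label. The second term of (6) now vanishes, so this rule is valid once $T$ exceeds the fixed number of tests. The last Markov bound in Appendix B.3 applies because $|a_j(u')-a_j(u)|\le\eta$. It shows that every subject is decided with probability tending to one when $C_*^{\rm or}\ge(1+\delta)\log n$. This proves (i).

For (ii), a complete type in class $\ell$ has intervals $\{\theta_\ell(v)\}$. Hence $I_\ell(v)=\{\theta_\ell(v)\}$ and the two informations agree. Since the profiles are distinct, one complete type from each class forms a clique, and this clique is a core. If $C_*^{\rm or}>0$, every type conflicts with the complete types of all other classes. Condition (U) follows, and Corollary 1 applies. ∎

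## References

Bandeira, A. S. and van Handel, R. (2016). Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Annals of Probability* 44, 2479–2506.

Boley, D. (1998). Principal direction divisive partitioning. *Data Mining and Knowledge Discovery* 2, 325–344.

de Bruijn, N. G. and Erdős, P. (1951). A colour problem for infinite graphs and a problem in the theory of relations. *Indagationes Mathematicae* 13.

Dreveton, M., Gözeten, A., Grossglauser, M. and Thiran, P. (2024). Universal lower bounds and optimal rates: Achieving minimax clustering error in sub-exponential mixture models. arXiv:2402.15432.

Dzemski, A. and Okui, R. (2018). Confidence set for group membership. arXiv:1801.00332.

Even, B. (2026). Clustering Gaussian mixtures with missing data: Computational and statistical thresholds. arXiv:2612.03565.

Frieze, A. and Kannan, R. (1999). Quick approximation to matrices and applications. *Combinatorica* 19, 175–220.

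Ganian, R., Kanj, I., Ordyniak, S. and Szeider, S. (2018). Parameterized algorithms for the matrix completion problem. *International Conference on Machine Learning*.

Goodman, L. A. (1974). Exploratory latent structure analysis using both identifiable and unidentifiable models. *Biometrika* 61, 215–231.

Hoeffding, W. (1965). Asymptotically optimal tests for multinomial distributions. *Annals of Mathematical Statistics* 36, 369–401.

Holman, R. and Glas, C. A. W. (2005). Modelling non-ignorable missing-data mechanisms with item response theory models. *British Journal of Mathematical and Statistical Psychology* 58, 1–17.

Huber, P. J. and Strassen, V. (1973). Minimax tests and the Neyman–Pearson lemma for capacities. *Annals of Statistics* 1, 251–263.

Kaido, H. and Zhang, Y. (2019). Robust likelihood ratio tests for incomplete economic models. arXiv:1910.04610.

Lyu, Z. and Gu, Y. (2025). Spectral clustering with likelihood refinement for high-dimensional latent class recovery. arXiv:2506.07167.

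Ma, T., Verchand, K. A., Berrett, T. B., Wang, T. and Samworth, R. J. (2024). Estimation beyond missing (completely) at random. arXiv:2410.10704.

Manski, C. F. (1989). Anatomy of the selection problem. *Journal of Human Resources* 24, 343–360.

Manski, C. F. (1990). Nonparametric bounds on treatment effects. *American Economic Review* 80, 319–323.

Marandon, A., Rebafka, T., Roquain, E. and Sokolovska, N. (2022). False membership rate control in mixture models. arXiv:2203.02597.

Ramoni, M. and Sebastiani, P. (2001). Robust Bayes classifiers. *Artificial Intelligence* 125, 209–226.

Rubin, D. B. (1976). Inference and missing data. *Biometrika* 63, 581–592.

Sportisse, A., Marbac, M., Laporte, F., et al. (2021). Model-based clustering with missing not at random data. arXiv:2112.10425.

Steinhardt, J., Charikar, M. and Valiant, G. (2018). Resilience: A criterion for learning in the presence of arbitrary outliers. *Innovations in Theoretical Computer Science*.

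Verchand, K. A., Pensia, A., Haque, S. and Kuditipudi, R. (2026). High-dimensional estimation with missing data: Statistical and computational limits. arXiv:2603.16712.

Wang, J., Li, X. and Xu, X. (2026). A sharp threshold for exact label recovery in incomplete binary latent class models. arXiv preprint, November 2026.
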